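# Fiber Direction Identification and Estimation in Diffusion MRI with Unknown Axially Symmetric Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion magnetic resonance imaging infers the directions of white matter fibers from a signal on the sphere, usually through a model for the response of a single fiber. This paper studies a voxel with $J$ crossing fibers, measured at one $b$-value, in which every fiber has its own unknown axially symmetric response. First, we show that the spherical harmonic components of the signal up to order $L_J\le 4J^{3/2}$ determine the directions in every configuration, provided the responses have nonzero Legendre coefficients at the even orders used. Order $4J-2$ is necessary, and it is the exact threshold for up to three fibers. Second, we prove the inequality behind the general bound. It limits the total number of linear relations among zonal harmonics with given axes, and is attained by the octahedron, the cube and the icosahedron. Third, we determine the minimax error under Rician noise, for bounded Lipschitz responses that are bounded away from zero and whose low-order coefficients are bounded away from zero with the signs of a prolate tensor. With $n$ regularly spread gradient directions, fixed $J\ge2$ and small minimal crossing angle $\theta$, the error is of order $\min\{n^{-1/(4J-2)},\,n^{-1/2}\theta^{-(2J-2)}\}$, the same as when the shape of the responses is known.

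## 1. Introduction

Diffusion magnetic resonance imaging (dMRI) measures how the motion of water attenuates a magnetic resonance signal along a set of gradient directions. Water moves most freely along axons, so the measurements carry information on the directions of fiber bundles. These directions are the input to tractography. Many voxels contain several bundles, and clinical scans often use a single $b$-value. A basic problem is therefore to separate crossing fibers from one function on the sphere.

The multi-tensor model assigns a Gaussian diffusion tensor to each bundle. Its parameters are not identifiable at a single $b$-value (Scherrer and Warfield, 2010). Wong, Lee, Paul and Peng (2014) observed that this need not matter for tractography, and proved that the directions of axially symmetric tensors remain identifiable. Related results for parametric mixtures on the sphere go back to Kent (1983). Their observation raises the question of how much must be known about diffusion within a bundle in order to find its direction.

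Most methods assume a good deal. Spherical deconvolution uses one calibrated response for all fibers (Tournier et al., 2004). Anderson (2005) and Novikov et al. (2018) estimate the response in each voxel, but take it to be parametric and common to the fibers in that voxel. Simulations in realistic tissue indicate that responses vary even within a voxel (Callaghan et al., 2021). The closest model to ours is that of Saunders et al. (2026), who numerically split an orientation distribution of harmonic order 8 into approximately axially symmetric components with separate profiles. We are not aware of a uniqueness theorem for such decompositions.

The closest mathematical work concerns linear dependence among powers of binary quadratic forms (Reznick, 2001, 2019), which corresponds to dependence among zonal harmonics. That theory uses Wronskians. Applied to our problem, it settles the case of two fibers, gives order 16 for three fibers, and in general gives an order quadratic in $J$.

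Our analysis assumes axial symmetry but no parametric form. It has three parts.

**Part 1: Identification.** If the relevant Legendre coefficients of the responses are nonzero, order 10 determines three directions, and order 8 does not always do so. For general $J$, order $4J^{3/2}$ suffices. No separation or general position of the directions is needed.

**Part 2: Counting relations.** The general bound comes from a sharp inequality for the relations among $N$ zonal harmonics, summed over all orders. The proof studies differential operators that annihilate every response about each of the given axes.

**Part 3: Estimation.** For bounded, nondegenerate prolate responses and regular designs, a least squares fit of finitely many harmonic components attains the minimax rate, including its dependence on the crossing angle. The exponents are familiar from mixtures and super-resolution with a known kernel (Heinrich and Kahn, 2018; Wu and Yang, 2020; Batenkov, Goldman and Yomdin, 2021). Here they survive the presence of $J$ unknown functions.

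Section 2 introduces the model. Section 3 treats identification and Section 4 treats estimation. Section 5 discusses what remains open. All proofs are in the Supplemental Material that follows it.

## 2. Response models

Let $\mathcal M$ be the space of axes, that is, unit vectors in $\mathbb R^3$ up to sign, with metric $d(\mathbf m,\mathbf m')=\arccos|\mathbf m^\top\mathbf m'|$. We model the noiseless signal in gradient direction $\mathbf u$ by

$$
\bar S(\mathbf u)=\sum_{j=1}^J g_j(\mathbf u^\top\mathbf m_j). \tag{1}
$$

Here $\mathbf m_j\in\mathcal M$ is the direction of fiber $j$. Its *response* $g_j$ is an unknown even continuous function on $[-1,1]$. Volume fractions and isotropic compartments are absorbed into the responses.

Let $H_l$ be the space of complex spherical harmonics of order $l$, which has dimension $2l+1$. Write $Z_l(\mathbf m)\in H_l$ for the zonal harmonic $\mathbf u\mapsto P_l(\mathbf u^\top\mathbf m)$, where $P_l$ is the Legendre polynomial. If $g_j=\sum_l g_{jl}P_l$, the component of (1) in $H_l$ is

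$$
\bar S_l=\sum_{j=1}^J g_{jl}\,Z_l(\mathbf m_j),\qquad l=0,2,4,\dots \tag{2}
$$

Because the responses are unknown, every order has its own unknown weights. Different orders share only the axes.

A response $g$ is *full to order $L$* if $g_l\ne0$ for $l=2,4,\dots,L$. Some such condition is needed, since a constant response has no direction. It is *prolate to order $L$* if $(-1)^{l/2}g_l>0$ for these $l$.

The model of Wong et al. (2014) has responses $\tau e^{-\kappa t^2}$ with $\tau>0$. For $\kappa>0$ these are prolate to all orders, by the classical formula

$$
\int_{-1}^1e^{-\kappa t^2}P_{2k}(t)\,dt=(-\kappa)^k e^{-\kappa}\,\frac{\Gamma(k+\frac12)}{\Gamma(2k+\frac32)}\;{}_1F_1\!\left(k+1;2k+\tfrac32;\kappa\right).
$$

The same is then true of any positive mixture of such responses about a common axis.

## 3. Voxel-wise identification of diffusion directions

### 3.1. Identifiability with unknown responses

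Put $L_J=4J-2$ for $J\le3$. For $J\ge4$, let $L_J$ be the least even $L$ such that

$$
\frac{(L+1)(L+2)}2>\frac{J(2J-1)(8J-5)}3. \tag{3}
$$

Minimality gives $(L_J-1)^2<32J^3/3$ for $J\geq4$. Hence $L_J\le4J^{3/2}$ for all $J$.

**Theorem 1.**

*(a) Let $\bar S$ be of the form (1), with at most $J$ distinct axes and responses full to order $L_J$. Let $\bar S'$ be any signal of the form (1) with at most $J$ fibers. If $\bar S_l=\bar S_l'$ for $l=2,4,\dots,L_J$, then every axis of $\bar S$ is an axis of $\bar S'$.*

*(b) For every $J\ge2$ there are two signals, with $J$ axes each and no axis in common, that agree at all orders up to $4J-4$. Their responses can be taken positive and full to any prescribed order. For $J\ge3$ they can also be taken strictly decreasing in $|t|$.*

*(c) If two signals have at most two fibers each, have responses prolate to order 4, and agree at orders 2 and 4, then they have the same axes.*

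The proof is in Section S3. Parts (a) and (b) show that the exact threshold is 6 for two fibers and 10 for three. The two-fiber case of (a) also follows from Reznick (2019), and the example in (b) is built on a polygon identity recorded there.

Once the axes are known, (2) determines the individual coefficients $g_{jl}$ whenever the $Z_l(\mathbf m_j)$ are independent. By Lemma 1 below, this includes every $l>(J-2)(J+1)/2$.

### 3.2. Counting relations among zonal harmonics

Fix $N$ distinct axes, each represented by a unit vector. Let

$$
r_l=N-\dim\operatorname{span}\{Z_l(\mathbf m_1),\dots,Z_l(\mathbf m_N)\}
$$

be the number of independent relations at order $l$, where $l$ may be even or odd. A failure of Theorem 1(a) would produce a relation among at most $2J$ axes at each even order used. The next result limits how many such relations there can be.

**Theorem 2.** *For any $N$ distinct axes,*

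$$
\sum_{l=0}^\infty(2l+1)\,r_l\;\le\;\frac{N(N-1)(4N-5)}6. \tag{4}
$$

*Equality holds for the axes through the vertices of the regular octahedron, the cube and the regular icosahedron.*

The proof is in Section S2. Any $T$ distinct orders have total weight at least $T^2$, so relations occur at fewer than $N^{3/2}$ orders. For general quadratic forms, Reznick (2001) bounds the number of positive exponents with a dependence by $\lfloor N^2/4\rfloor-1$. Theorem 2 lowers this growth rate for the forms that correspond to real axes.

In Euclidean space, a sum of ridge functions can be analyzed by removing its terms with commuting directional derivatives (Diaconis and Shahshahani, 1984). On the sphere, term $j$ of (1) is removed by the generator of rotations about $\mathbf m_j$, and these generators do not commute. We show that this forces extra zeros on the leading symbol of any operator that removes all the terms. Counting those zeros gives (4). The count is in the spirit of the classical rank bounds for webs (see Pereira and Pirio, 2015).

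## 4. Voxel-wise estimation of diffusion directions

Throughout this section $J\ge2$ and $B>1$ are fixed. The even order $L$ satisfies

$$
L\ge\max\{L_J,\;J(J+1)/2\},\qquad\text{or}\qquad (J,L)=(2,4). \tag{5}
$$

Thus one may use $L=4$ for two fibers and $L=10$ for three.

### 4.1. Estimation by least squares

We observe independent $S(\mathbf u_i)\sim\mathrm{Rician}(\bar S(\mathbf u_i),\sigma)$ for $i=1,\dots,n$, with $\sigma>0$ known. The design is *regular* if $\mathcal M$ can be partitioned into $n$ sets of equal area and diameter at most $Bn^{-1/2}$, each containing one $\mathbf u_i$.

Let $\mathcal P_\theta$ be the class of models (1) whose $J$ axes are pairwise at least $\theta$ apart, and whose responses have Lipschitz constant at most $B$ and satisfy

$$
B^{-1}\le g_j\le B,\qquad B^{-1}\le(-1)^{l/2}g_{jl}\le B\quad(l=2,4,\dots,L).
$$

We first estimate the harmonic components. Group the gradient directions into blocks, using the Voronoi cells of a maximal $n^{-1/4}$-separated subset of $\mathcal M$. Let $T_b$ be the average of $S(\mathbf u_i)^2-2\sigma^2$ over block $b$. Fix a $C^2$ function $\psi$ on $\mathbb R$, with bounded first and second derivatives, that equals $\sqrt t$ for $t\ge B^{-2}$. With $b(i)$ denoting the block of $\mathbf u_i$, set

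$$
\hat S_l=\frac{2l+1}{n}\sum_{i=1}^n\psi(T_{b(i)})\,Z_l(\mathbf u_i).
$$

A *configuration* $\gamma$ consists of $J$ axes, not necessarily distinct, and weights $w_{jl}\in[B^{-1},B]$ for $l=2,4,\dots,L$. Put $\bar S_l(\gamma)=(-1)^{l/2}\sum_jw_{jl}Z_l(\mathbf m_j)$. The estimator is

$$
\hat\gamma\in\operatorname*{arg\,min}_\gamma\sum_{l=2,4,\dots,L}\|\hat S_l-\bar S_l(\gamma)\|^2, \tag{6}
$$

where $\|\cdot\|$ is the $L^2$ norm on the sphere.

### 4.2. Theoretical results

We measure error by the Hausdorff distance $d_H$ between two sets of axes. Write

$$
\Delta(\gamma,\gamma')^2=\sum_{l=2,4,\dots,L}\|\bar S_l(\gamma)-\bar S_l(\gamma')\|^2.
$$

When $\theta=0$, the terms below that involve $\theta$ are read as $+\infty$.

**Theorem 3.** *Assume (5). There is a constant $C=C(J,L,B)$ such that, for any configurations $\gamma$ and $\gamma'$,*

$$
d_H(\gamma,\gamma')\le C\min\left\{\Delta(\gamma,\gamma')^{1/(2J-1)},\;\frac{\Delta(\gamma,\gamma')}{\theta^{2J-2}}\right\},
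$$

*where $\theta$ is the smallest angle between two axes of $\gamma$.*

**Theorem 4.** *Assume (5), let $B$ be sufficiently large in terms of $J$ and $L$, and let the design be regular. There are positive constants $c,C,\theta_0,n_0$, depending only on $J,L,B,\sigma$, such that for $n\ge n_0$ and $0\le\theta\le\theta_0$,*

$$
c\,\epsilon_n(\theta)\le\inf_{\text{estimators}}\ \sup_{\mathcal P_\theta}\ \mathbb E\,d_H\le C\,\epsilon_n(\theta),\qquad
\epsilon_n(\theta)=\min\left\{n^{-\frac1{4J-2}},\;\frac{1}{\sqrt n\,\theta^{2J-2}}\right\}.
$$

*The estimator (6) attains the upper bound. The lower bound holds for every design, even if the responses are known to have the form $\tau_je^{-t^2}$.*

The proofs are in Sections S4 and S5. By Theorem 4, the worst-case error can be made negligible relative to $\theta$ exactly when $n\theta^{4J-2}\to\infty$. Knowing the shape of the responses does not change this condition.

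## 5. Discussion

Axial symmetry, with a nondegeneracy condition, is enough to identify crossing fiber directions at a single $b$-value. For the prolate class of Section 4, it is also enough to estimate them at the rate available under a known tensor shape.

Several questions remain. For $J\ge4$ we have not found the exact threshold, which lies between $4J-2$ and $4J^{3/2}$. The examples in Theorem 1(b) are not prolate at every order, so the threshold within the prolate class may be smaller, as it is for two fibers.

Theorem 1 concerns harmonic components. A fixed finite design determines these only approximately, unless the responses are band-limited. The constants in Theorems 3 and 4 come from compactness and are not explicit. They can be large at low $b$-values, where high-order coefficients are small. Finally, we give no computational guarantee for the nonconvex problem (6).

## Supplemental Material

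### S1. Zonal harmonics and binary forms

We use the standard $SU(2)$-equivariant identification of $H_l$ with the binary forms of degree $2l$ in $X,Y$. For $l=1$ it sends a unit vector $\mathbf m$ to a quadratic $q_{\mathbf m}$, with $q_{\mathbf e_3}=XY$. The zeros of $q_{\mathbf m}$ correspond to $\pm\mathbf m$ on the Riemann sphere, so distinct axes give coprime quadratics.

Harmonics of azimuthal index $k$ about $\mathbf e_3$ correspond to multiples of $X^{l+k}Y^{l-k}$. Hence $Z_l(\mathbf m)$ is a nonzero multiple of $q_{\mathbf m}^l$. For $1\le s\le l+1$, let $E_s(\mathbf m)\subset H_l$ be the span of the indices $|k|<s$ about $\mathbf m$. It consists of the forms divisible by $q_{\mathbf m}^{\,l-s+1}$.

Recall that linearly independent binary forms $F_0,\dots,F_s$ of equal degree have a nonzero Wronskian $\det(\partial_X^a\partial_Y^{s-a}F_i)_{0\le a,i\le s}$. The next lemma is the classical Wronskian argument, with multiplicities.

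**Lemma 1.** *Let $\mathbf m_1,\dots,\mathbf m_p$ be distinct axes, and let nonzero $F_i\in E_{s_i}(\mathbf m_i)$ form a minimal linearly dependent set. Then*

$$
2l\le p^2-3p-2+2\sum_is_i.
$$

*In particular, a minimal dependent set of $p$ zonal harmonics has $2l\le p^2-p-2$.*

*Proof.* The Wronskians of any $p-1$ of the forms are nonzero and proportional. They have degree $(p-1)(2l-p+2)$. For each $i$, they are divisible by $q_{\mathbf m_i}^{\,l-s_i-p+3}$ if this exponent is positive. Coprimality gives

$$
(p-1)(2l-p+2)\ge2\sum_i(l-s_i-p+3),
$$

which rearranges to the claim. ∎

**Lemma 2.** *Let $l\ge2$ be even. The zonal harmonics of order $l$ are independent for (i) at most $l+1$ coplanar axes, and (ii) at most $l/2$ coplanar axes together with the normal to their plane.*

*Proof.* Place the coplanar axes on the equator, at longitudes $\varphi_j$. For even $k$ with $|k|\le l$, the addition theorem shows that the index-$k$ coefficient of $Z_l(\mathbf m_j)$ is $e^{-ik\varphi_j}$ times a nonzero constant independent of $j$. The normal contributes only to $k=0$. The numbers $e^{-2i\varphi_j}$ are distinct, so the Vandermonde determinant applies. Use $k=-l,-l+2,\dots,l$ for (i), and $k=2,4,\dots,l$ for (ii). ∎

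### S2. Proof of Theorem 2

We may assume $N\ge2$. Let $D_{\mathbf m}$ be the generator of rotations about $\mathbf m$, normalized so that $[D_{\mathbf a},D_{\mathbf b}]=D_{\mathbf a\times\mathbf b}$. Let $U$ be the complex universal enveloping algebra of this Lie algebra, and let $U_k$ be the span of the products of at most $k$ generators.

By the Poincaré–Birkhoff–Witt theorem, the associated graded algebra of $U$ is $R=\mathbb C[\xi_1,\xi_2,\xi_3]$. The image in $R_k$ of an element of degree $k$ is its *symbol*. The symbol of $D_{\mathbf m_j}$ is $\lambda_j=\mathbf m_j^\top\xi$. Set

$$
I=\bigcap_{j=1}^NUD_{\mathbf m_j},\qquad Q=\lambda_1\cdots\lambda_N.
$$

Let $\operatorname{gr}I\subset R$ be the ideal spanned by the symbols of elements of $I$. Every such symbol is divisible by $Q$. The next two lemmas give further zeros.

**Lemma 3.** *Let $W\neq0$ be a linear combination of operators $t^a\partial_t^b$ with $a+b\le\nu$, where all the values $a+b$ have the same parity. If $W$ annihilates $e^{-\alpha t^2/2}$ for $s$ distinct values of $\alpha$, then $\nu\ge2s-1$.*

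*Proof.* If the parity is odd, replace $W$ by $tW$. We may then assume that the parity is even and the degree is at most $2e$, where $e=\lceil\nu/2\rceil$. Write

$$
We^{-\alpha t^2/2}=\sum_{i=0}^ep_i(\alpha)\,t^{2i}e^{-\alpha t^2/2}.
$$

The polynomials $p_i$ are not all zero, because a nonzero linear ordinary differential operator has a finite-dimensional space of entire solutions. For $\alpha,\beta>0$,

$$
\int_{\mathbb R}\big(We^{-\alpha t^2/2}\big)e^{-\beta t^2/2}\,dt=\frac{\sqrt{2\pi}\;\Pi(\alpha,\beta)}{(\alpha+\beta)^{e+1/2}},\qquad
\Pi=\sum_{i=0}^e(2i-1)!!\,p_i(\alpha)(\alpha+\beta)^{e-i}.
$$

The polynomial $\Pi$ is nonzero and has degree at most $e$ in $\beta$. Integration by parts moves $W$ to the other Gaussian, and the formal adjoint of $W$ is again even of degree at most $2e$. So $\Pi$ also has degree at most $e$ in $\alpha$.

At each of the $s$ given values of $\alpha$ all the $p_i$ vanish, so $\Pi(\alpha,\cdot)$ vanishes identically. Hence $s\le e$. ∎

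**Lemma 4.** *Suppose that $s\ge2$ of the lines $\lambda_j=0$ pass through a point $P$ of the projective plane. Then the symbol of every nonzero $A\in I$ vanishes at $P$ to order at least $2s-1$.*

*Proof.* The point $P$ is real, so after a rotation $P=[0:0:1]$. Write $D_i=D_{\mathbf e_i}$. The $s$ generators in question are $\cos\varphi_j\,D_1+\sin\varphi_j\,D_2$. After a further rotation about $\mathbf e_3$, every $\cos\varphi_j$ is nonzero.

Let $A$ have degree $k$, and let its symbol vanish at $P$ to order exactly $\nu$. Expand $A$ in the basis $D_1^aD_2^bD_3^c$, and give such a monomial the weight $a+b+2c$. Some monomial of $A$ has $a+b+c=k$ and $a+b=\nu$. The largest weight $w$ in $A$ is therefore at least $2k-\nu$. Every monomial of weight $w$ in $A$ satisfies

$$
a+b=2(a+b+c)-w\le\nu,\qquad a+b\equiv w\pmod 2. \tag{7}
$$

The graded algebra of the weight filtration is the enveloping algebra of the Heisenberg algebra, in which $[D_1,D_2]=D_3$ and $D_3$ is central. This is a standard Lie algebra contraction. The graded algebra has no zero divisors, so the leading part of a product is the product of the leading parts. Thus the weight-$w$ part of $A$ is a left multiple of each $\cos\varphi_j\,D_1+\sin\varphi_j\,D_2$.

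Represent the Heisenberg algebra by $D_1\mapsto\partial_t$, $D_2\mapsto t$, $D_3\mapsto1$. The weight-$w$ part of $A$ becomes an operator $W$. It is nonzero, because distinct monomials of weight $w$ have distinct pairs $(a,b)$. It annihilates $e^{-\alpha t^2/2}$ for the $s$ distinct values $\alpha=\tan\varphi_j$. Reordering $t$ and $\partial_t$ preserves the degree bound and the parity in (7), so Lemma 3 gives $\nu\ge2s-1$. ∎

We now prove (4) in three steps.

*Step 1: counting symbols.* Let $s_P$ be the number of lines through an intersection point $P$. By Lemma 4, every homogeneous element of $\operatorname{gr}I$ has the form $Qf$, where $f$ vanishes to order at least $s_P-1$ at each $P$. These requirements are $\sum_P\binom{s_P}2=\binom N2$ linear conditions on $f$.

On each of the $N$ lines, they force at least $\sum(s_P-1)=N-1$ zeros, counted with multiplicity. If $\deg f\le N-2$, then $f$ vanishes on every line, so $Q$ divides $f$ and $f=0$. Since $\dim R_{N-2}=\binom N2$, the conditions are independent in degree $N-2$. They remain independent in higher degrees, as one sees by multiplying by a linear form that vanishes at no $P$.

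For $i\ge N-2$ we have the identity

$$
\dim R_i-\dim R_{i-N}=N(i+1)-\binom N2. \tag{8}
$$

It follows that

$$
\dim(R/\operatorname{gr}I)_i=\binom{i+2}2\quad(i\le2N-2),\qquad
\dim(R/\operatorname{gr}I)_i\ge N(i+1)\quad(i\ge2N-2). \tag{9}
$$

*Step 2: a module that records the relations.* Define

$$
M=\bigoplus_{j=1}^NU/UD_{\mathbf m_j},\qquad v=(1,\dots,1)\in M,\qquad\mathcal C=M/Uv.
$$

A homomorphism $\mathcal C\to H_l$ is a choice of $h_1,\dots,h_N\in H_l$ with $D_{\mathbf m_j}h_j=0$ and $\sum_jh_j=0$. The kernel of $D_{\mathbf m_j}$ on $H_l$ is spanned by $Z_l(\mathbf m_j)$. Hence $\dim\operatorname{Hom}_U(\mathcal C,H_l)=r_l$.

Choose a basis of these homomorphisms for each $l$ in a finite set. The resulting map $\mathcal C\to\bigoplus_lH_l^{r_l}$ is onto. Indeed, the $H_l$ are pairwise nonisomorphic simple modules. By Schur's lemma, a proper submodule of the target is killed by a nontrivial linear combination of the coordinate projections for some $l$, which would contradict the independence of the chosen basis. Therefore

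$$
\sum_l(2l+1)r_l\le\dim\mathcal C. \tag{10}
$$

*Step 3: the dimension of $\mathcal C$.* Let $M_k$ be the image of $U_k^N$ in $M$, and let $G_k=U_kv\subset M_k$. We have $M_i/M_{i-1}=\bigoplus_j(R/\lambda_jR)_i$, which has dimension $N(i+1)$. Since $I$ is the annihilator of $v$, we also have $\dim G_k=\sum_{i\le k}\dim(R/\operatorname{gr}I)_i$. For $k\ge2N-2$, (9) gives

$$
\dim M_k/G_k\le\sum_{i=0}^{2N-2}\left\{N(i+1)-\binom{i+2}2\right\}=\frac{N(N-1)(2N-1)}3.
$$

The space $M_k/(M_{k-1}+G_k)$ is the cokernel of $R_k\to\bigoplus_j(R/\lambda_jR)_k$. That map has kernel $QR_{k-N}$, so its cokernel has dimension $\binom N2$ by (8). Subtracting,

$$
\dim(M_{k-1}+G_k)/G_k\le\frac{N(N-1)(2N-1)}3-\binom N2=\frac{N(N-1)(4N-5)}6.
$$

The space on the left maps onto the image of $M_{k-1}$ in $\mathcal C$. These images increase to $\mathcal C$, so $\dim\mathcal C$ obeys the same bound. With (10), this proves (4).

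*Cases of equality.* We always have $r_0=N-1$. A sum of zonal harmonics over an orbit of a finite rotation group vanishes at every order with no invariant harmonic. The generating functions for the numbers of invariant harmonics of the tetrahedral and icosahedral groups are, respectively,

$$
\frac{1+t^6}{(1-t^3)(1-t^4)}\qquad\text{and}\qquad\frac{1+t^{15}}{(1-t^6)(1-t^{10})}.
$$

For the octahedron, $\sum_iZ_2(\mathbf e_i)=0$. The left side of (4) is thus at least $2+5=7$.

For the cube, summing over an inscribed tetrahedron gives relations at orders 1, 2 and 5. The left side is at least $3+3+5+11=22$.

For the icosahedron, there are relations at orders 2, 4, 8 and 14, and $r_1=3$. To treat order 3, put one vertex at the pole and five at height $1/\sqrt5$. The sum of the five zonal harmonics is a multiple of the polar one. Their two combinations with coefficients $e^{\pm2\pi ij/5}$ vanish, because $P_3'(1/\sqrt5)=0$. So $r_3\ge3$, and the left side is at least $5+9+5+21+9+17+29=95$.

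These are the values of the right side of (4) for $N=3,4,6$. ∎

### S3. Proof of Theorem 1

**Part (a).** Suppose that some axis of $\bar S$ is not an axis of $\bar S'$. The union of the two sets has $N\le2J$ distinct axes. By (2) and fullness, $r_l\ge1$ for $l=2,4,\dots,L_J$. In particular $N\ge2$, so also $r_0\ge1$.

For $J\ge4$ this gives $\sum_l(2l+1)r_l\ge(L_J+1)(L_J+2)/2$, contradicting (3) and (4). For $J=1,2$, the relation at order $4J-2$ contradicts Lemma 1.

Let $J=3$, and write $q_j=q_{\mathbf m_j}$. By Lemma 1, a relation at order 10 needs six axes. So $N=6$, and any five of the $q_j^{10}$ are independent. Choose nontrivial relations

$$
\sum_jc_jq_j^6=0,\qquad\sum_jc_j'q_j^8=0,\qquad\sum_jc_j''q_j^{10}=0,
$$

with the support of $c'$ minimal. By Lemma 1, that support has at least five elements.

Consider the graded module

$$
K=\Big\{(f_1,\dots,f_6)\in\mathbb C[X,Y]^6:\ \sum_jf_jq_j^6=0\Big\}.
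$$

The $q_j^6$ have degree 12 and no common factor. By the Hilbert–Burch theorem (Eisenbud, 1995, Section 20.4), $K$ is free of rank 5, with homogeneous generators whose degrees $0\le\kappa_1\le\dots\le\kappa_5$ sum to 12. Since $c\in K$, we have $\kappa_1=0$.

Differentiate the second relation twice and the third relation four times. This gives the following elements of $K$:

$$
\big(c_j'\,q_j^{-6}\,\partial_X^a\partial_Y^{2-a}q_j^8\big)_j\quad(0\le a\le2),\qquad
\big(c_j''\,q_j^{-6}\,\partial_X^a\partial_Y^{4-a}q_j^{10}\big)_j\quad(0\le a\le4).
$$

They have degrees 2 and 4, respectively. Three of the forms $c_j'q_j^8$ are independent, as are five of the forms $c_j''q_j^{10}$. Their Wronskians are nonzero, so each of the two families is independent over $\mathbb C[X,Y]$. Hence $\kappa_3\le2$ and $\kappa_5\le4$. As the degrees sum to 12,

$$
(\kappa_1,\dots,\kappa_5)=(0,2,2,4,4).
$$

The degree-2 part of $K$ therefore has dimension $3+1+1=5$. It contains two three-dimensional subspaces: the quadratic multiples of $c$, and the span of the first family above. These must intersect nontrivially. So there are a nonzero constant-coefficient operator $\mathcal D$, homogeneous of order two, and a quadratic $f$ such that

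$$
c_j'\,q_j^{-6}\,\mathcal Dq_j^8=c_jf\qquad\text{for all }j. \tag{11}
$$

Identify $\mathcal D$ with a quadratic by the equivariant substitution $\partial_X\mapsto Y$, $\partial_Y\mapsto-X$, and hence with a nonzero vector $\mathbf a\in\mathbb C^3$. For $q=XY$, the map $\mathcal D\mapsto q^{-6}\mathcal Dq^8$ multiplies $X^2$ and $Y^2$ by $56$, and $XY$ by $-64$. By rotation, for $q=q_{\mathbf m}$ this map is the invertible matrix $8(7\mathbf I-15\mathbf m\mathbf m^\top)$.

Let $\mathbf b\in\mathbb C^3$ correspond to $f$. By (11), for every $j$ in the support of $c'$,

$$
7\mathbf a-15(\mathbf m_j^\top\mathbf a)\,\mathbf m_j\quad\text{is a nonzero multiple of }\mathbf b.
$$

If $\mathbf a$ and $\mathbf b$ are independent, all these $\mathbf m_j$ lie in their span and are coplanar. This contradicts Lemma 2(i) at order 8.

Otherwise each of these axes is parallel to $\mathbf a$ or satisfies $\mathbf m_j^\top\mathbf a=0$. At least four satisfy the latter condition, so $\mathbf a$ is a multiple of the real normal to their plane. By Lemma 2 at order 8, the support of $c'$ must consist of that normal and five coplanar axes. These are all six axes. By Lemma 2(ii) they admit no relation at order 10, which is a contradiction.

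**Part (b).** Let $\nu=2J-1$. For $j\in\mathbb Z/\nu\mathbb Z$, let $\mathbf m_j$ be the equatorial axis at longitude $\pi j/\nu$. For even $l\le4J-4$, summing over $j$ removes every nonzero azimuthal index. Evaluating at the pole then gives

$$
\sum_jZ_l(\mathbf m_j)=\nu P_l(0)\,Z_l(\mathbf e_3),\qquad P_l(0)\ne0. \tag{12}
$$

Give the first signal $J$ of the equatorial axes. Give the second the remaining $J-1$ and the pole. At each even order from 2 to $4J-4$, use the coefficient $\delta\ne0$ for the axes of the first signal, $-\delta$ for the other equatorial axes, and $\delta\nu P_l(0)$ for the pole. By (12), the signals agree at these orders. Add small nonzero coefficients at any further prescribed even orders, and add one large constant to all the responses.

For $J\ge3$, assign $\mathbf m_0$ to the first signal and $\mathbf m_{\pm1}$ to the second. At order 2 use instead the identity

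$$
2\cos(2\pi/\nu)\,Z_2(\mathbf m_0)=Z_2(\mathbf m_1)+Z_2(\mathbf m_{-1})+2\sin^2(\pi/\nu)\,Z_2(\mathbf e_3).
$$

Its coefficients are positive, because $\nu\ge5$. Every equatorial $Z_2(\mathbf m_j)$ is a real combination of $Z_2(\mathbf m_0)$ and $Z_2(\mathbf m_{\pm1})$. A small perturbation therefore gives an identity between the two groups in which all $2J$ coefficients are positive. Take their negatives as the $g_{j2}$. When the coefficients of order at least 4 are small enough, every response is strictly decreasing in $t^2$.

**Part (c).** Let $\mathbf A=-\sum_jg_{j2}\mathbf m_j\mathbf m_j^\top$, and define $\mathbf A'$ in the same way. Agreement at order 2 means that $\mathbf A-\mathbf A'$ is a multiple of $\mathbf I$. Both matrices are positive semidefinite with smallest eigenvalue zero, so $\mathbf A=\mathbf A'$. All the axes lie in the range of this matrix and are therefore coplanar. Lemma 2(i) at order 4 completes the proof. ∎

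### S4. Proof of Theorem 3

The difficulty is that axes can merge at several different scales. At small scales, spherical harmonics approach the planar harmonic polynomials $z^k$ and $\bar z^k$. This lets us use complex moments, as in the recovery of point sources by El Badia and Ha-Duong (2000).

We work in $H_L$. Note that (5) implies $2J\le L+1$. Near an axis $\mathbf x$, use the stereographic coordinate $z$ with $|z|=2\tan(d(\mathbf x,\cdot)/2)$. The usual basis of $H_L$ can be normalized to consist of $\phi_0,\dots,\phi_L$ and $\bar\phi_1,\dots,\bar\phi_L$, where

$$
\phi_k=z^kF_k(|z|^2),\qquad F_k\text{ real analytic},\qquad F_k(0)=1.
$$

The coefficients of $\phi_k$ and $\bar\phi_k$ in $h\in H_L$ are $\partial_z^kh(0)/k!$ and $\partial_{\bar z}^kh(0)/k!$.

Let $\mu=\sum_{j=1}^sc_j\delta_{\mathbf y_j}$, where the $c_j$ are real and the $s$ points need not be distinct. Define

$$
Z(\mu)=\sum_jc_jZ_L(\mathbf y_j),\qquad
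\Phi_k(\mu;\mathbf x)=\sum_jc_j\phi_k(\mathbf y_j),\qquad
\|\mu\|_{\mathbf x,r}=\max_{0\le k\le L}r^{-k}|\Phi_k(\mu;\mathbf x)|.
$$

By the addition theorem, the index-$(\pm k)$ components of $Z(\mu)$ have norm proportional to $|\Phi_k|$. In particular $\|\mu\|_{\mathbf x,1}\asymp\|Z(\mu)\|$.

We need a formula for changing the center. Suppose that $r\to0$ and $z_{\mathbf x}(\mathbf y)/r\to\zeta$. With $a=z_{\mathbf x}(\mathbf y)$, the coordinate at $\mathbf y$ can be chosen so that $z_{\mathbf x}=(z_{\mathbf y}+a)/(1-\bar az_{\mathbf y}/4)$. As a function of $\omega=z_{\mathbf y}/r$, the harmonic $r^{-k}\phi_k^{\mathbf x}$ converges locally, with all derivatives, to $(\zeta+\omega)^k$. Reading off its coefficients gives

$$
r^{-k}\phi_k^{\mathbf x}=\sum_{j=0}^L\left\{\binom kj\zeta^{k-j}+o(1)\right\}r^{-j}\phi_j^{\mathbf y}+\sum_{j=1}^Lo(1)\,r^{-j}\bar\phi_j^{\mathbf y}, \tag{13}
$$

where the binomial term is zero for $j>k$.

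**Lemma 5.** *Let $s\le L+1$ and $\eta>0$. There are constants $C$ and $r_0\in(0,1]$ such that the following hold whenever $0<r\le r_0$ and $\mu$ has $s$ points, all within distance $r$ of $\mathbf x$.*

*(a) $\|\mu\|_{\mathbf x,r}\le C\max_{k<s}r^{-k}|\Phi_k(\mu;\mathbf x)|$.*

*(b) If the points are split into two groups at distance at least $\eta r$, and $\mu'$ is the part of $\mu$ on one group, then $\|\mu'\|_{\mathbf x,r}\le C\|\mu\|_{\mathbf x,r}$.*

*Proof.* We use induction on $s$. It suffices to show that every sequence of instances with $r\to0$ has a subsequence on which both inequalities hold with a fixed constant.

Pass to a subsequence on which the splitting is fixed and the rescaled points $z(\mathbf y_j)/r$ converge. Let their distinct limits be $\zeta_1,\dots,\zeta_p$, with multiplicities $s_1,\dots,s_p$. Split $\mu=\sum_i\mu^i$ accordingly, and choose a point $\mathbf y^i$ of each part.

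First suppose that, for every $i$,

$$
r^{-k}|\Phi_k(\mu^i;\mathbf y^i)|\le o(1)\,\|\mu^i\|_{\mathbf y^i,r}\qquad(k\ge s_i). \tag{14}
$$

If all the norms on the right vanish, there is nothing to prove. Otherwise scale $\mu$ so that the largest of them is 1. Along a subsequence, $r^{-j}\Phi_j(\mu^i;\mathbf y^i)\to a_{ij}$. These limits are not all zero, and they vanish for $j\ge s_i$. By (13), each $\|\mu^i\|_{\mathbf x,r}$ stays bounded, and

$$
r^{-k}\Phi_k(\mu;\mathbf x)\longrightarrow\sum_{i=1}^p\sum_{j<s_i}a_{ij}\binom kj\zeta_i^{k-j}.
$$

For $k=0,\dots,s-1$, the coefficients form an invertible confluent Vandermonde matrix. So at least one of these $s$ limits is nonzero. This proves (a). It also proves (b), because each group is a union of parts.

It remains to verify (14). Let $\rho=o(r)$ be the largest distance from $\mathbf y^i$ to a point of $\mu^i$. If $\rho=0$, then $\Phi_k(\mu^i;\mathbf y^i)=0$ for $k\ge1$, and (14) holds. This covers the case $s=1$. If $\rho>0$, it is enough to know (a) for $\mu^i$ with center $\mathbf y^i$ and radius $\rho$. Indeed, for $k\ge s_i$ that inequality gives

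$$
r^{-k}|\Phi_k|\le C(\rho/r)^k\max_{j<s_i}\rho^{-j}|\Phi_j|\le C(\rho/r)\,\|\mu^i\|_{\mathbf y^i,r}.
$$

If $p\ge2$, then $s_i<s$ and the induction hypothesis applies. If $p=1$, rescale about $\mathbf y^1$ by $\rho$. Along a subsequence the points now have at least two distinct limits, so the case just treated supplies the required inequality. ∎

Call $r$ a *gap radius* if no point of $\mu$ has distance in $(r,2r]$ from $\mathbf x$. Write $\mu_r$ for the part of $\mu$ within distance $r$ of $\mathbf x$. Choose $r_0$ so that Lemma 5 holds for all $s\le2J$, with $\eta=2^{-2J-1}$.

**Lemma 6.** *Suppose that $\mu$ has at most $2J$ points, all within $2^{-2J}r_0$ of $\mathbf x$. If $r\le r_0$ is a gap radius and $\mu_r$ has $\nu\ge1$ points, then*

$$
\|\mu_r\|_{\mathbf x,r}\;r^{\nu-1}\prod_{j:\,d(\mathbf x,\mathbf y_j)>r}d(\mathbf x,\mathbf y_j)\le C\|Z(\mu)\|.
$$

*Proof.* For $r\le r'\le1$, Lemma 5(a) gives

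$$
r^{\nu-1}\|\mu_r\|_{\mathbf x,r}\le C\,(r')^{\nu-1}\|\mu_r\|_{\mathbf x,r'}. \tag{15}
$$

We use induction on the number of points outside radius $r$. If there are none, take $r'=1$ in (15).

Otherwise let $\rho>2r$ be the distance from $\mathbf x$ to the nearest outside point. Let $r'$ be the first gap radius among $\rho,2\rho,4\rho,\dots$. Each earlier radius accounts for a different point, so $r'\le2^{2J}\rho\le r_0$. The points of $\mu_r$ are at least $\rho/2\ge\eta r'$ from all the others. By Lemma 5(b), $\|\mu_r\|_{\mathbf x,r'}\le C\|\mu_{r'}\|_{\mathbf x,r'}$.

If $\mu_{r'}$ has $\nu'$ points, the distances in $(r,r']$ have product at most $(r')^{\nu'-\nu}$. Combining these facts with (15), the expression in the lemma at radius $r$ is at most a constant times the same expression at radius $r'$. The induction hypothesis applies to the latter. ∎

*Proof of Theorem 3.* The space of pairs of configurations is compact. So it suffices to prove the inequality in a neighborhood of each pair $(\gamma_0,\gamma_0')$. This is immediate if $\Delta(\gamma_0,\gamma_0')>0$.

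Suppose that $\Delta(\gamma_0,\gamma_0')=0$. Merging coincident axes leaves the weights positive. By Theorem 1(a), or Theorem 1(c) when $(J,L)=(2,4)$, the two configurations have the same distinct axes $\mathbf x_1,\dots,\mathbf x_p$, with $p\le J$. Let $s_i$ of their $2J$ axes equal $\mathbf x_i$. For a nearby pair $(\gamma,\gamma')$, exactly $s_i$ axes lie in a cap of small radius $\delta$ about $\mathbf x_i$, including at least one from each configuration. Put

$$
\mu=\sum_jw_{jL}\delta_{\mathbf m_j}-\sum_jw_{jL}'\delta_{\mathbf m_j'},
$$

and let $\mu^i$ be its part in cap $i$. Then $\|Z(\mu)\|\le\Delta:=\Delta(\gamma,\gamma')$.

The sum of the spaces $E_{s_i}(\mathbf x_i)$ is direct. Otherwise Lemma 1 would give $2L\le J^2-3J-2+4J<J(J+1)$, contrary to (5). By Lemma 5(a), the distance from $Z(\mu^i)$ to $E_{s_i}(\mathbf x_i)$ is at most $C\delta\|Z(\mu^i)\|$. For small $\delta$, it follows that

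$$
\|Z(\mu^i)\|\le C\Delta\qquad\text{for every }i. \tag{16}
$$

We also take $\delta$ so small that Lemma 6 applies to $\mu^i$ about any of its points, and that $\phi_0\ge1/2$ within distance $2\delta$ of its center.

Let $\mathbf m_j$ lie in cap $i$, and let $\rho\le2\delta$ be its distance from the axes of $\gamma'$. Suppose $\rho>0$. One of the $J$ radii $2^{-2}\rho,\dots,2^{-J-1}\rho$ is a gap radius $r$ about $\mathbf m_j$, since only the other $J-1$ axes of $\gamma$ can lie in the corresponding annuli. Every point within radius $r$ has weight at least $1/B$, so $\Phi_0(\mu^i_r;\mathbf m_j)\ge1/(2B)$. Lemma 6 and (16) now give $\rho^{2J-1}\le C\Delta$. The same argument applies to the axes of $\gamma'$, and so

$$
d_H(\gamma,\gamma')\le C_1\Delta^{1/(2J-1)}. \tag{17}
$$

Now let $\theta>0$. If $C_1\Delta^{1/(2J-1)}>\theta/3$, then (17) already implies $d_H\le C\Delta/\theta^{2J-2}$. Otherwise each $\mathbf m_j$ has exactly one axis of $\gamma'$ within $\theta/3$. Let $\rho$ be the distance to that axis. The remaining $2J-2$ axes are at least $2\theta/3$ from $\mathbf m_j$.

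If $\rho>0$, apply Lemma 6 with a gap radius so small that it encloses only $\mathbf m_j$. This gives $\rho\,(2\theta/3)^{s_i-2}\le C\Delta$. Since $s_i\le2J$ and $\theta\le\pi/2$, we obtain $\rho\le C\Delta/\theta^{2J-2}$. This proves the second bound. ∎

### S5. Proof of Theorem 4

**Upper bound.** Each Voronoi cell has diameter at most $2n^{-1/4}$ and contains an open ball of radius $n^{-1/4}/2$. For large $n$, regularity of the design implies that each block has $\asymp n^{1/2}$ gradient directions.

Let $\nu_b$ be the average of $\bar S(\mathbf u_i)$ over block $b$. The Rician model gives $\mathbb E\,S(\mathbf u_i)^2=\bar S(\mathbf u_i)^2+2\sigma^2$, and $S(\mathbf u_i)^2$ has bounded variance. Since $\bar S$ is Lipschitz,

$$
\mathbb E\,T_b=\nu_b^2+O(n^{-1/2}),\qquad\operatorname{Var}T_b=O(n^{-1/2}).
$$

As $\nu_b\ge1/B$, Taylor's theorem gives $\mathbb E\,\psi(T_b)=\nu_b+O(n^{-1/2})$. Also $\operatorname{Var}\psi(T_b)=O(n^{-1/2})$.

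There are $O(n^{1/2})$ independent blocks, each entering $\hat S_l$ with weight $O(n^{-1/2})$. Hence $\mathbb E\|\hat S_l-\mathbb E\hat S_l\|^2=O(n^{-1})$.

For the bias, first replace $\mathbb E\,\psi(T_b)$ by $\nu_b$, at a cost of $O(n^{-1/2})$. The differences $\nu_b-\bar S(\mathbf u_i)$ are $O(n^{-1/4})$ and sum to zero in each block, while $Z_l(\mathbf u_i)$ varies by $O(n^{-1/4})$ within a block. Replacing $\nu_b$ by $\bar S(\mathbf u_i)$ therefore costs $O(n^{-1/2})$ as well. What remains is a Riemann sum for

$$
\bar S_l=(2l+1)\int_{\mathcal M}\bar S(\mathbf u)Z_l(\mathbf u)\,d\mathbf u,
$$

where $d\mathbf u$ is normalized area. By regularity of the design, its error is $O(n^{-1/2})$. Thus $\mathbb E\|\hat S_l-\bar S_l\|^2\le C/n$, uniformly over $\mathcal P_\theta$.

The true configuration $\gamma$ is a candidate in (6), so $\mathbb E\,\Delta(\gamma,\hat\gamma)\le Cn^{-1/2}$. Theorem 3 and Jensen's inequality give the upper bound.

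**Lower bound.** We use the standard moment matching construction. The map

$$
(\tau_j,a_j)_{j\le J}\longmapsto\Big(\sum_j\tau_ja_j^k\Big)_{k=0}^{2J-1}
$$

has a confluent Vandermonde Jacobian at $\tau_j=1$, $a_j=j$. By the inverse function theorem, there is a smooth curve $(\tau_j(t),a_j(t))$ starting at this point, along which the moments of order at most $2J-2$ are constant and the last moment increases at unit speed.

Some $a_j'(0)$ is nonzero. Otherwise the first $J$ moments would force every $\tau_j'(0)$ to vanish, and the last moment could not move. Hence there is $t_0>0$ such that, for $0\le t\le t_0$,

$$
\tfrac12\le\tau_j(t)\le2,\qquad ct\le\max_j|a_j(t)-j|\le\tfrac14.
$$

Let $\mathbf m(\varphi)$ be the equatorial axis at longitude $\varphi$. Put $h=2\max\{\theta,n^{-1/(4J-2)}\}$ and

$$
\bar S^{(t)}(\mathbf u)=\sum_j\tau_j(t)\,f_{\mathbf u}(ha_j(t)),\qquad f_{\mathbf u}(\varphi)=\exp\{-(\mathbf u^\top\mathbf m(\varphi))^2\}.
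$$

For large $B$ and $n_0$, and small $\theta_0$, these models belong to $\mathcal P_\theta$. The Hausdorff distance between the axes of $\bar S^{(t)}$ and those of $\bar S^{(0)}$ is at least $cth$.

The Taylor polynomial of $f_{\mathbf u}$ of degree $2J-2$ contributes a term that does not depend on $t$. The remainder is $O(|\varphi|^{2J-1})$ and its derivative is $O(|\varphi|^{2J-2})$, uniformly in $\mathbf u$. Therefore

$$
\sup_{\mathbf u}|\bar S^{(t)}(\mathbf u)-\bar S^{(0)}(\mathbf u)|\le Cth^{2J-1}.
$$

Take $t=t_0n^{-1/2}h^{-(2J-1)}$, which is at most $t_0$. A Rician variable is the modulus of a planar Gaussian vector. For any design, the Kullback–Leibler divergence between the two samples is therefore at most $n(Cth^{2J-1})^2/(2\sigma^2)$, which is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) shows that every estimator has worst-case risk at least a constant times

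$$
th\asymp n^{-1/2}h^{-(2J-2)}\asymp\epsilon_n(\theta).\qquad\blacksquare
$$
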